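\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title[New Q-Newton's method meets degenerate saddle points]{New Q-Newton's method meets degenerate saddle points: traps for eigenvalue modifications of Newton's method, and the sharp regularisation exponent for $C^3$ functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Backtracking line search, Degenerate critical points, Newton's method, Regularisation, Strict saddle points}

\begin{document}

\begin{abstract}
Many variants of Newton's method keep the positive eigenvalues of the Hessian, replace each negative eigenvalue $\lambda$ by a positive number depending continuously on $\lambda$, and then alter all eigenvalues by $O(\|\nabla f\|^{\tau})$. The saddle-free Newton method and New Q-Newton's method Backtracking are of this type. We determine for which $\tau$ such a method can avoid all strict saddle points of $C^3$ functions, the degenerate ones included.

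{\bf Theorem.} Consider methods of the above type, with a fixed step size in $(0,1]$, or with Armijo's line search (with constant at most $1/2$) starting from such a step size.

i) If $\tau>1/2$, then {\bf every} such method converges to a strict saddle point of some $C^3$ function on $\R^3$ from a nonempty open set of initial points.

ii) If $\tau\geq 1$, then the same happens for a polynomial on $\R^4$ with compact sublevels and finitely many critical points.

iii) For every $0<\tau<1/2$ there is such a method which, for a random hyperparameter and a random initial point, almost surely avoids {\bf all} strict saddle points of any given $C^3$ function. Its rate of convergence at non-degenerate local minima is quadratic. For $\tau=1/2$ the same holds for the saddle points in any compact set, once the hyperparameter is large enough in terms of the function and the set.

In particular, a single polynomial traps New Q-Newton's method Backtracking, in its original form with $\tau>1$, for all values of its hyperparameters.
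\end{abstract}

\maketitle

\section{Introduction}

Consider a $C^3$ cost function $f:\R^m\to\R$. At a point $x$, let $e_1,\ldots,e_m$ be an orthonormal basis of eigenvectors of $\nabla^2f(x)$, with eigenvalues $\lambda_1,\ldots,\lambda_m$. Newton's method moves from $x$ to $x-w$, where
\begin{equation}\label{EqDirection}
w=\sum_{i=1}^m\frac{\ip{\nabla f(x)}{e_i}}{d_i}\,e_i
\end{equation}
and $d_i=\lambda_i$. It is attracted by saddle points just as it is by minima. The textbook remedy is to modify the eigenvalues so that all $d_i$ are positive \cite[Section 3.4]{nocedal-wright}. The choice $d_i=|\lambda_i|$ goes back to Greenstadt \cite{greenstadt}, and is known in machine learning as the saddle-free Newton method \cite{dauphin-etal}.

New Q-Newton's method \cite{truong-etal} takes
\begin{equation}\label{EqNewQ}
d_i=\big|\lambda_i+\delta_j\|\nabla f(x)\|^{1+\alpha}\big|,
\end{equation}
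where $\alpha>0$ and $\delta_j$ is selected at each step from a random list $\delta_0,\ldots,\delta_m$. Truong \cite{truong} added a normalisation of $w$ and Armijo's line search, which gives New Q-Newton's method Backtracking; see also \cite{truong2}. The main theorem of \cite{truong} asserts that, for a Morse function and a random initial point, the iterates either tend to infinity or converge to a local minimum. The behaviour near degenerate critical points is posed there as an open question. In the four experiments on degenerate saddle points reported there, the method escapes.

By a {\bf strict saddle point} we mean a critical point at which the Hessian has a negative eigenvalue. The Hessian may be singular. Gradient descent with a small constant step avoids all such points from almost every initial point, when the gradient is Lipschitz \cite{lee-etal,panageas-piliouras}. For eigenvalue modifications of Newton's method, the results that we know of need more. The saddle points in \cite{truong-etal,truong,truong2} are non-degenerate. Paternain, Mokhtari and Ribeiro \cite{paternain-etal} assume non-degeneracy and also add noise. Simpson and Becker \cite{simpson-becker} take $d_i=(\lambda_i^2+M\|\nabla f\|)^{1/2}$ and do reach second order critical points, but they add an explicit step along a direction of negative curvature. Cubic regularisation \cite{nesterov-polyak} and the method of \cite{zeng-etal} also make use of such directions.

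This leaves a basic question: is modifying the eigenvalues enough to avoid strict saddle points? One expects so, since with $d_i=|\lambda_i|$ the unstable coordinate is doubled at each step. We show that the answer is negative for every continuous positive replacement of the negative eigenvalues, unless the small {\bf positive} eigenvalues are changed as well. We also find the exact exponent at which a positive answer becomes possible.

We first describe the class of methods. A {\bf modification} is a function $\varphi:\R\to[0,\infty)$ which is continuous and positive on $(-\infty,0)$ and satisfies $\varphi(\lambda)=\lambda$ for $\lambda\geq0$. Given $\tau>0$ and $C\geq0$, we call \eqref{EqDirection} a {\bf $(\varphi,\tau,C)$-direction} at $x$ if
\begin{equation}\label{EqClass}
d_i>0\quad\text{and}\quad |d_i-\varphi(\lambda_i)|\leq C\|\nabla f(x)\|^{\tau}\qquad(i=1,\ldots,m).
\end{equation}
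We call $\tau$ the {\bf regularisation exponent}. Within these bounds the $d_i$ are arbitrary. They may be discontinuous in $x$, random, or dependent on the past.

Let $\gamma\in(0,1]$. A critical point $x^*$ is a {\bf $(\varphi,\tau,C,\gamma)$-trap} if there is a nonempty open set $\Omega$ with the following property. Every sequence with $x_0\in\Omega$ and $x_{n+1}=x_n-\gamma w_n$, where $w_n$ is any $(\varphi,\tau,C)$-direction at $x_n$, converges to $x^*$ and satisfies for all $n$
\begin{equation}\label{EqSafe}
\begin{gathered}
0<\|\nabla f(x_n)\|\leq1,\qquad \|w_n\|<1,\\
f(x_{n+1})-f(x_n)\leq-\tfrac{\gamma}{2}\ip{w_n}{\nabla f(x_n)}.
\end{gathered}
\end{equation}
By \eqref{EqSafe}, the usual safeguards have no effect in a trap. The normalisation $w_n/\max\{1,\|w_n\|\}$ is inactive, and Armijo's line search with constant at most $1/2$ accepts its first trial step $\gamma$. Also, a method needs to obey \eqref{EqClass} only where $\|\nabla f\|\leq 1$ in order to be caught.

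\begin{theorem}\label{Theorem1}
Let $\varphi$ be a modification, $\gamma\in(0,1]$ and $\tau>1/2$. There is a $C^3$ function $f:\R^3\to\R$ with compact sublevels such that:

1) $\nabla f(0)=0$ and $\nabla^2f(0)=\diag(0,0,-1)$, so that $0$ is a {\bf strict saddle point}.

2) For every $C\geq0$, the point $0$ is a $(\varphi,\tau,C,\gamma)$-trap.

More generally, if $k\geq3$ is an integer and $\tau>(k-2)/(k-1)$, then $f$ can be chosen of class $C^k$.
\end{theorem}

The function is chosen before the rule that selects the $d_i$. Hence no randomisation or tuning of that rule can remove the trap. This separates the phenomenon from the familiar one in which an exact Newton step sends an open set to a single point, which is what the random $\delta_j$ in \eqref{EqNewQ} are meant to prevent.

The function in Theorem \ref{Theorem1} is glued from infinitely many pieces. For $\tau\geq1$, which covers \eqref{EqNewQ} and all methods with $C=0$, a polynomial suffices.

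\begin{theorem}\label{Theorem2}
Let $\varphi$ be a modification, $\gamma\in(0,1]$ and $C>0$. There is a {\bf polynomial} $f:\R^4\to\R$ of degree $8$, with compact sublevels and finitely many critical points, such that:

1) The point $0$ is a strict saddle point and a $(\varphi,1,C,\gamma)$-trap.

2) The point $0$ is a $(\varphi,\tau,C',\gamma)$-trap for all $\tau>1$ and all $C'\geq0$.
\end{theorem}

Thus the saddle avoidance statement of \cite{truong} does not extend to degenerate strict saddle points, even isolated ones, for any choice of hyperparameters. The polynomial for this case is written out in Section \ref{Section3}.

To see that the bound $1/2$ in Theorem \ref{Theorem1} is sharp, we regularise by a power of the length of the step. For a symmetric matrix $H$, write $|H|=(H^2)^{1/2}$.

\medskip
\begin{algorithm}[H]
\SetAlgoLined
Given: $\beta>0$, $\delta>0$ and $x_0\in\R^m$\;
\For{$n=0,1,2,\ldots$}{
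$H:=\nabla^2f(x_n)$\\
$b:=\beta$ if $H$ has a negative eigenvalue, and $b:=\max\{1,\beta\}$ otherwise\\
$w_n:=$ the solution $w$ of $(|H|+\delta\|w\|^{b}Id)\,w=\nabla f(x_n)$\\
$\gamma:=1$\\
\While{$f(x_n-\gamma w_n)-f(x_n)>-\gamma\ip{w_n}{\nabla f(x_n)}/3$}{$\gamma:=\gamma/2$}
$x_{n+1}:=x_n-\gamma w_n$
}
\caption{Step-regularised Q-Newton's method Backtracking}\label{Alg}
\end{algorithm}
\medskip

The vector $w_n$ is the unique minimiser of the strictly convex function
\[
w\mapsto \tfrac12\ip{|H|w}{w}+\tfrac{\delta}{2+b}\|w\|^{2+b}-\ip{\nabla f(x_n)}{w}.
\]
Once $H$ is diagonalised, it is found from one monotone scalar equation for $r=\delta\|w_n\|^b$. We have $\ip{w_n}{\nabla f(x_n)}>0$ unless $x_n$ is critical, in which case $w_n=0$. So the While loop terminates. From $r\|w_n\|\leq\|\nabla f(x_n)\|$ we get
\begin{equation}\label{EqR}
r\leq\delta^{1/(1+b)}\|\nabla f(x_n)\|^{b/(1+b)}.
\end{equation}
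Hence, where $0<\|\nabla f\|\leq1$, Algorithm \ref{Alg} obeys \eqref{EqClass} with $\varphi(\lambda)=|\lambda|$, $C=\max\{1,\delta\}$ and
\[
\tau=\beta/(1+\beta).
\]

\begin{theorem}\label{Theorem3}
Let $f:\R^m\to\R$ be a $C^3$ function, let $0<\beta\leq1$, and let $\{x_n\}$ be produced by Algorithm \ref{Alg}.

0) The values $f(x_n)$ are non-increasing, and all cluster points of $\{x_n\}$ are critical points.

1) If $f$ has compact sublevels and at most countably many critical points, then $\{x_n\}$ converges.

2) If $\{x_n\}$ converges to a non-degenerate local minimum, then the rate is {\bf quadratic}.

3) Let $\beta<1$. For almost every $\delta>0$, the set of $x_0$ for which $\{x_n\}$ converges to a {\bf strict saddle point} has Lebesgue measure $0$.

4) Let $\beta=1$ and let $\mathcal K\subset\R^m$ be compact. There is $\delta_*=\delta_*(f,\mathcal K)$ such that, for almost every $\delta>\delta_*$, the set of $x_0$ for which $\{x_n\}$ converges to a strict saddle point in $\mathcal K$ has Lebesgue measure $0$.
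\end{theorem}

In parts 3) and 4) the saddle points may be non-isolated and arbitrarily degenerate, and no \L ojasiewicz inequality is assumed. For $\beta>1$, Theorem \ref{Theorem1} gives one $C^3$ function which traps Algorithm \ref{Alg} for every $\delta$. So within this family the threshold is exactly $\beta=1$, that is, $\tau=1/2$.

For $\beta=1$, Algorithm \ref{Alg} is the cubic regularisation of \cite{nesterov-polyak} with $|H|$ in place of $H$, and the exponent $1/2$ is that of gradient regularisation \cite{mishchenko,doikov-nesterov,simpson-becker}. In those papers it arises from complexity estimates. Theorems \ref{Theorem1} and \ref{Theorem3} show that it also governs a qualitative property. The saddle avoidance argument of \cite{nesterov-polyak} does not apply to Algorithm \ref{Alg}, for which every critical point is a fixed point.

The mechanism behind the traps is as follows. Along a flat direction with small positive curvature, Newton's step is very sensitive to the mixed entries of the Hessian. A flat coordinate can therefore record the unstable coordinate, amplify the record, and feed it back with the opposite sign. We arrange exact cancellation, as in the deadbeat controllers of control theory. It is well known that a product of unstable linear maps can be nilpotent; see \cite[Remark 2.7]{musat-boumal} in the context of saddle avoidance. Building a function around a prescribed orbit is also a standard device \cite{cartis-etal,mascarenhas}. The work here is to realise such a product by one function, for all the choices allowed by \eqref{EqClass}.

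For Theorem \ref{Theorem3}, the difficulty is that the iteration map need not be differentiable at the saddle point. Moreover, very small negative eigenvalues can expand almost as fast as large ones, so the usual centre-stable manifold theorems do not apply. We use instead an indefinite Lyapunov function of two orbits, in the spirit of Lewowicz \cite{lewowicz}. The passage from the local to the global statement follows \cite{lee-etal,panageas-piliouras,musat-boumal}, with a random hyperparameter as in \cite{truong-etal}.

Section \ref{Section2} contains the proofs. Section \ref{Section3} applies the theorems to specific algorithms, and the last section lists what remains open.

\section{Theoretical obstructions and guarantees}\label{Section2}

\subsection{Obstructions}
We begin with a lemma describing one step near an invariant subspace. Write $x=(u,v)\in\R^{m-2}\times\R^2$ and $v=(y,z)$. Suppose that near $x$
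\begin{equation}\label{EqForm}
f(u,v)=F(u)+\tfrac12\ip{B(u)v}{v}+R(v),\qquad
B(u)=\begin{pmatrix}b(u)&c(u)\\ c(u)&-1\end{pmatrix},
\end{equation}
where $R$ is zero or a homogeneous polynomial of degree $8$, and $b(u)>0$.

Let $\lambda_a$ and $P_a$, for $a=1,\ldots,m-2$, be the eigenvalues and eigenprojections of $\nabla^2F(u)$. These eigenvalues will always be positive and simple. Put $\nu_a=P_a\nabla F(u)/\lambda_a$, so that $\sum_a\nu_a$ is Newton's direction for $F$. Let $\lambda_\pm$ and $P_\pm$ be the eigenvalues and eigenprojections of $B(u)$. Then $\lambda_-\leq-1$, and
\begin{equation}\label{EqB}
\begin{gathered}
\lambda_+=b+O(c^2),\qquad\lambda_-=-1+O(c^2),\\
P_+=Id-P_-=\diag(1,0)+O(|c|),\qquad
B^{-1}=\frac1{b+c^2}\begin{pmatrix}1&c\\ c&-b\end{pmatrix}.
\end{gathered}
\end{equation}
We write $\partial_\nu$ for the derivative along a vector $\nu$.

\begin{lemma}\label{Lemma1}
For every $M$ there is $K=K(M,m)\geq\max\{8,M\}$ with the following property. Assume that $M$ bounds $\nabla F(u)$, $B(u)$, the first two derivatives of $B$ at $u$, and the coefficients of $R$. Assume that $\lambda_1,\ldots,\lambda_{m-2},\lambda_+$ lie in $[\eta,1]$ for some $\eta>0$, that any two of them differ by a factor of at least $3/2$, and that $\|v\|\leq\eta/K^2$.

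1) The eigenvalues of $\nabla^2f(x)$ are simple. They can be labelled by $i\in\{1,\ldots,m-2,+,-\}$ so that the $i$-th is within $K\|v\|$ of $\lambda_i$.

2) Let $w$ be given by \eqref{EqDirection}, with positive numbers $d_i$ labelled in the same way. Suppose that, for some $\epsilon\leq1$,
\[
|\lambda_i/d_i-1|\leq\epsilon\quad(i\neq-),\qquad \lambda_a\leq\epsilon\min\{1,d_-\}\quad(1\leq a\leq m-2).
\]
Then for $\gamma\in(0,1]$ the point $(u',v')=x-\gamma w$ satisfies
\[
u'=u-\gamma\sum_a\frac{\lambda_a}{d_a}\nu_a+\mathcal E_1,\qquad v'=Jv+\mathcal E_2,
\]
where $\|\mathcal E_1\|,\|\mathcal E_2\|\leq K\eta^{-3}\|v\|^2$ and
\begin{equation}\label{EqJ}
J=\sum_{\pm}\Big(1-\gamma\frac{\lambda_\pm}{d_\pm}\Big)P_\pm+\gamma\sum_aB^{-1}\Theta_a\,\partial_{\nu_a}B.
\end{equation}
Here $\Theta_a=\theta_{a+}P_++\theta_{a-}P_-$ for some numbers with $|\theta_{a\pm}-1|\leq5\epsilon$.
\end{lemma}

\begin{proof}
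In this proof the implied constants depend only on $M$ and $m$. We have
\[
\nabla f(x)=(\nabla F,Bv)+O(\|v\|^2),\qquad \nabla^2f(x)=(\nabla^2F\oplus B)+\Delta .
\]
The lower left block of $\Delta$ is the map $\nu\mapsto(\partial_\nu B)v$, and the diagonal blocks of $\Delta$ are $O(\|v\|^2)$. For $K$ large we have $\|\Delta\|\leq K\|v\|\leq\eta/8$. The $\lambda_i$ are at least $\eta/2$ apart, so Weyl's inequality gives 1).

Expand the resolvent on the circle of radius $\eta/4$ about $\lambda_i$, as in \cite[Chapter II]{kato}. The $i$-th eigenprojection of $\nabla^2f(x)$ is then
\[
P_i+\sum_{j\neq i}\frac{P_i\Delta P_j+P_j\Delta P_i}{\lambda_i-\lambda_j}+O(\eta^{-2}\|v\|^2).
\]
The assumptions give $1/d_i\leq2/\eta$ for all $i$. Hence
\[
w=\sum_i\frac{P_i\nabla f}{d_i}+\sum_{i\neq j}\frac{1/d_i-1/d_j}{\lambda_i-\lambda_j}P_i\Delta P_j\nabla f+O(\eta^{-3}\|v\|^2).
\]
The coefficients in the second sum are $O(\eta^{-2})$. The vector $P_i\Delta P_j\nabla f$ is $O(\|v\|^2)$ unless $i=\pm$ and $j=a\in\{1,\ldots,m-2\}$. In that case it equals $\lambda_aP_\pm(\partial_{\nu_a}B)v+O(\|v\|^2)$. This gives the formulas in 2), with
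\[
\theta_{a\pm}=-\lambda_a\lambda_\pm\frac{1/d_a-1/d_\pm}{\lambda_a-\lambda_\pm}
=\frac{\lambda_a(\lambda_\pm/d_\pm)-\lambda_\pm(\lambda_a/d_a)}{\lambda_a-\lambda_\pm}.
\]
Thus $|\theta_{a+}-1|\leq\epsilon(\lambda_a+\lambda_+)/|\lambda_a-\lambda_+|\leq5\epsilon$. Also
\[
\theta_{a-}=\frac{|\lambda_-|}{|\lambda_-|+\lambda_a}\Big(\frac{\lambda_a}{d_a}-\frac{\lambda_a}{d_-}\Big),
\]
which is within $3\epsilon$ of $1$.
\end{proof}

In both constructions we put
\[
\mu=1+\gamma/\varphi(-1)>1.
\]
This is the factor by which the method tries to expand the coordinate $z$.

\begin{proof}[Proof of Theorem \ref{Theorem1}]
We prove the statement for general $k$. The case $k=3$ is $\tau>1/2$.

{\bf Step 1: the function.} Since $\tau(k-1)>k-2$, there is a real number $p>k-2$ with $\tau(p+1)>p$. Fix $\sigma$, and then a positive integer $L$, such that
\[
0<\sigma<\min\{1,\tau(p+1)-p\},\qquad p/L<\sigma,\qquad p-p/L>k-2 .
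\]
Put $h_n=2^{-n}$, $\ell_n=h_n^p$ and $T=2L+2$. For $n=jT+i$ with $0\leq i<T$, define $\kappa_n$ and $E_n$ by the following table.
\[
\begin{array}{l|c|c|l}
 &\kappa_n&E_n&\text{purpose}\\ \hline
i=0&1&0&\text{copy $z$ to $y$}\\
1\leq i\leq L&0&\big(\mu^{L+2}/(2\ell_{jT+L+1})\big)^{1/L}&\text{amplify $y$}\\
i=L+1&1&0&\text{cancel $z$}\\
L+2\leq i\leq2L+1&0&0&\text{erase $y$}
\end{array}
\]
Note that $E_n=O(h_n^{-p/L})$.

We use coordinates $x=(t,y,z)$. Near the point $\bar x_n=(2h_n,0,0)$ write $t=h_n(2+s)$, and set
\begin{align*}
F_n(t)&=\frac{\ell_nh_n^2}{\gamma(1+\gamma)}\big((1+s)^{1+\gamma}+1\big),\\
f_n(x)&=F_n(t)+\ell_n\big(1+(E_n-1+\gamma)s\big)y^2+2\kappa_n\ell_n\,s\,yz .
\end{align*}
Let $\chi$ be smooth, equal to $1$ on $\{\|x\|\leq1/4\}$ and supported in $\{\|x\|\leq1/2\}$. Let $f_\infty$ be smooth, equal to $0$ on $\{\|x\|\leq2\}$ and to $\|x\|^4$ for large $\|x\|$. Define
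\[
f(x)=-\frac{z^2}2+\sum_{n\geq1}\chi\Big(\frac{x-\bar x_n}{h_n}\Big)f_n(x)+f_\infty(x).
\]
The terms of the series have disjoint supports, and each vanishes near $0$. In the variable $(x-\bar x_n)/h_n$, the $n$-th term has $C^k$ norm $O(h_n^{p+2}(1+E_n))$. So in the variable $x$ its $C^k$ norm is $O(h_n^{p+2-p/L-k})$, which is summable. Hence $f$ is $C^k$ and 1) holds. The sublevels of $f$ are compact because of $f_\infty$.

Where $\|x-\bar x_n\|<h_n/4$, the function $f$ has the form \eqref{EqForm} with $u=t$, $F=F_n$, $R=0$ and
\[
b=2\ell_n\big(1+(E_n-1+\gamma)s\big),\qquad c=2\kappa_n\ell_ns .
\]
Since $p-p/L>1$, the bound $M$ in Lemma \ref{Lemma1} can be taken independent of $n$. We have $F_n'=\ell_nh_n(1+s)^\gamma/\gamma$ and $\lambda_1=F_n''=\ell_n(1+s)^{\gamma-1}$. Therefore
\begin{equation}\label{EqNu}
\gamma\nu_1=h_n(1+s),\qquad
\gamma\,\partial_{\nu_1}B=2\ell_n(1+s)\begin{pmatrix}E_n-1+\gamma&\kappa_n\\ \kappa_n&0\end{pmatrix}.
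\end{equation}
In particular $t-\gamma\nu_1=2h_{n+1}$, whatever the value of $s$.

{\bf Step 2: one iteration.} Fix $C$. Let $n=jT+i$ with $0\leq i<T$, and put $h=h_{jT}$. Consider a point $x=(h_n(2+s),v)$ with
\begin{equation}\label{EqHyp}
|s|\leq h_n^\sigma,\qquad\|v\|\leq h^{3p+T},
\end{equation}
and a $(\varphi,\tau,C)$-direction $w$ at $x$. The symbols $O$ and $o$ refer to $j\to\infty$, uniformly in $i$, $x$ and $w$. The numbers $h_n$ and $h$ are comparable.

Since $p/L<\sigma$, we have $E_ns=o(1)$. Hence
\[
\lambda_1=(1+o(1))\ell_n,\qquad\lambda_+=(2+o(1))\ell_n,\qquad\|\nabla f(x)\|=(1+o(1))h_n^{p+1}/\gamma .
\]
So Lemma \ref{Lemma1} applies with $\eta=\ell_n/2$. The two eigenvalues of $\nabla^2f(x)$ close to $\lambda_1$ and $\lambda_+$ are positive, so $\varphi$ leaves them unchanged. By \eqref{EqClass}, the numbers $d_1-\lambda_1$ and $d_+-\lambda_+$ are
\[
O(h^{\tau(p+1)})+O(\|v\|)=o(h^\sigma\ell_n).
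\]
Also $d_-=\varphi(-1)+o(1)$, by continuity of $\varphi$. We may therefore take $\epsilon=o(h^\sigma)$ in the lemma. Writing $x-\gamma w=(h_{n+1}(2+s'),v')$, we obtain
\begin{equation}\label{EqStep}
s'=o(h^\sigma),\qquad v'=\big(J_n+O(h^T)\big)v ,
\end{equation}
where $J_n$ is the matrix \eqref{EqJ}.

If $\kappa_n=0$, then $B$ and $\partial_{\nu_1}B$ are diagonal, and so $J_n$ is exactly diagonal. Its second entry is $\mu+o(1)$, and its first entry is
\[
1-\gamma+O(\epsilon)+(1+O(\epsilon))\frac{(1+s)(E_n-1+\gamma)}{1+(E_n-1+\gamma)s}.
\]
Thus
\begin{equation}\label{EqDiag}
J_n=\begin{cases}\diag\big((1+o(1))E_n,\ \mu+o(1)\big),&1\leq i\leq L,\\
\diag\big(O(h^\sigma),\ \mu+o(1)\big),&L+2\leq i\leq2L+1.\end{cases}
\end{equation}

If $\kappa_n=1$, then $E_n=0$ and $c=o(\ell_n)$. By \eqref{EqB}, the first sum in \eqref{EqJ} has diagonal entries $1-\gamma+o(1)$ and $\mu+o(1)$, and off-diagonal entries $o(\ell_n)$. By \eqref{EqB} and \eqref{EqNu}, the second sum is
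\[
\begin{pmatrix}(1+o(1))/(2\ell_n)&o(1)\\ o(1)&-1+o(1)\end{pmatrix}\cdot2\ell_n
\left[\begin{pmatrix}\gamma-1&1\\ 1&0\end{pmatrix}+o(1)\right].
\]
Adding the two, we get
\begin{equation}\label{EqCoupled}
J_n=\begin{pmatrix}o(1)&1+o(1)\\ -(2+o(1))\ell_n&\mu+o(1)\end{pmatrix}\qquad(i=0\text{ or }i=L+1).
\end{equation}
In all cases $\|J_n\|=O(h^{-p/L})\leq1/(2h)$ for large $j$.

{\bf Step 3: one period.} Put $N=3p+2T$ and, still with $h=h_{jT}$,
\[
\Omega_j=\{(h(2+s),v):\ |s|<h^\sigma,\ \|v\|<h^N\}.
\]
We claim that for all large $j$, any $T$ iterations take $\Omega_j$ into $\Omega_{j+1}$. Start from a point of $\Omega_j$. By \eqref{EqStep} and induction, after $i\leq T$ iterations we have $|s|<h_{jT+i}^\sigma$ and $\|v\|\leq h^{N-i}$. So \eqref{EqHyp} holds throughout the period. Moreover, over the period $v$ is multiplied by
\[
J_{jT+T-1}\cdots J_{jT}+O(h^T\cdot h^{-(T-1)}).
\]
We show that this matrix is $o(1)$.

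By \eqref{EqDiag}, \eqref{EqCoupled} and the choice of $E_n$,
\[
J_{jT+L+1}\cdots J_{jT+1}=\begin{pmatrix}O(h^{-p})&O(1)\\ -\mu^{L+2}+o(1)&\mu^{L+1}+o(1)\end{pmatrix},
\qquad J_{jT}=\begin{pmatrix}0&1\\ 0&\mu\end{pmatrix}+o(1).
\]
The product of these two matrices has first row $O(h^{-p})$ and second row $o(1)$. The remaining $L$ factors multiply the first row by $O(h^{\sigma L})$ and the second row by $O(1)$. Since $\sigma L>p$, the whole product is $o(1)$. So at the end of the period $\|v\|=o(h^N)$, which is less than $h_{(j+1)T}^N=2^{-TN}h^N$ for large $j$. This proves the claim.

Take $\Omega=\Omega_j$ with $j$ large. By the claim, every sequence as in the definition of a trap converges to $0$. The first two conditions in \eqref{EqSafe} follow from Step 2. For the last one, consider an iterate $x$ near $\bar x_n$. We have
\[
\gamma\ip{w}{\nabla f(x)}=(1+o(1))\frac{h_n^{p+2}}{\gamma},
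\]
\[
f(x)-f(x-\gamma w)=\Big(\frac{2(1-2^{-p-2})}{1+\gamma}+o(1)\Big)\frac{h_n^{p+2}}{\gamma}.
\]
Since $2(1-2^{-p-2})/(1+\gamma)\geq7/8$, Armijo's inequality holds.
\end{proof}

For a polynomial we cannot prescribe $B$ and its derivative separately at each iterate. Instead we make the iterates follow a parabola $\{h=0\}$. Each step is then a secant of the parabola and not a tangent. Adding multiples of $h$ to $B$ therefore changes the derivative of $B$ along the step, without changing $B$ on the parabola.

\begin{proof}[Proof of Theorem \ref{Theorem2}]
{\bf Step 1: the polynomial.} Put
\[
q=\frac\gamma5,\qquad\rho=1-q,\qquad A_1=\frac{\rho^3+\mu}{q^2\rho^2},\qquad A_2=\frac{2\mu}{q^2\rho}.
\]
Let $\kappa>0$ be small and let $\omega_1,\ldots,\omega_4\in[1,2]$. In coordinates $x=(t,\xi,y,z)$, set $h=\xi/\kappa-t^2$ and
\begin{equation}\label{EqPoly}
\begin{aligned}
f={}&\frac{t^6}{30}+\frac{t^2\xi^2}2-\kappa(1+q)t^4\xi+2t^2(t^2+A_1h)y^2+A_2\,h\,yz-\frac{z^2}2\\
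&+\omega_1t^8+\omega_2\xi^8+\omega_3y^8+\omega_4z^8 .
\end{aligned}
\end{equation}
The first line has degree $6$, so $f$ has compact sublevels. Also $\nabla f(0)=0$ and $\nabla^2f(0)=\diag(0,0,0,-1)$. The function has the form \eqref{EqForm} with $u=(t,\xi)$, $F(u)=f(u,0)$, $b=4t^2(t^2+A_1h)$ and $c=A_2h$.

The matrix
\[
J_0=\begin{pmatrix}-\mu&-\mu\rho/2\\ 2\mu/\rho&\mu\end{pmatrix}
\]
is nilpotent. Fix a norm $\|\cdot\|_*$ on $\R^2$ in which $J_0$ has operator norm at most $2^{-22}$. For $t>0$ write $\xi=\kappa(1+s)t^2$, so that $h=st^2$, and put $S_t=\diag(t^2,1)$. Define
\[
\Omega=\{x:\ 0<t<t_0,\ |s|<\sqrt\kappa,\ \|S_tv\|_*<t^{20}\}.
\]
Here $0<t_0\leq\min\{\kappa,K^{-2}\}$, where $K$ is the constant of Lemma \ref{Lemma1} for $f$ on $\{\|u\|\leq1\}$.

Let $x\in\Omega$, let $w$ be a $(\varphi,1,C)$-direction at $x$, and mark the coordinates of $x-\gamma w$ by primes. We show that $x-\gamma w\in\Omega$ if $\kappa$ is small. The symbols $O$ and $o$ now refer to $\kappa\to0$, uniformly in $t_0$, $\omega_i$, $x$ and $w$.

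{\bf Step 2: the motion of $u$.} Using $t\leq\kappa$, we compute
\begin{gather*}
F_t=t^5\big(\tfrac15+O(\kappa^2)\big),\qquad F_\xi=\kappa t^4\big(s-q+O(\kappa^2)\big),\\
F_{tt}=t^4(1+O(\kappa^2)),\qquad F_{t\xi}=-\kappa t^3(2+4q-2s),\qquad F_{\xi\xi}=t^2(1+O(\kappa^2)).
\end{gather*}
So $\lambda_1=t^4(1+O(\kappa^2))$ and $\lambda_2=t^2(1+O(\kappa^2))$. The corresponding eigenvectors are $(1,\theta)$ and $(-\theta,1)$, where
\[
\theta=-F_{t\xi}/(F_{\xi\xi}-\lambda_1)=\kappa t\big(2+4q-2s+O(\kappa^2)\big).
\]
It follows that
\begin{equation}\label{EqNu2}
\begin{aligned}
\nu_1&=\tfrac15\Big(t(1+O(\kappa^2)),\ \kappa t^2\big(2+4q-2s+O(\kappa^2)\big)\Big),\\
\nu_2&=\Big(O(\kappa^2t^3),\ \kappa t^2\big(s-q+O(\kappa^2)\big)\Big).
\end{aligned}
\end{equation}
Further, $\lambda_+=(4+o(1))t^4$, $\|v\|=O(t^{18})$ and $0<\|\nabla f(x)\|=O(\kappa t^4)$. By \eqref{EqClass} we get $d_-=\varphi(-1)+o(1)$, and Lemma \ref{Lemma1} applies with $\eta=t^4/2$ and $\epsilon=O(\kappa)$. Since $Kt\leq1$, its error terms are $O(t^{23})$. Therefore $t'=(\rho+O(\kappa))t$, and
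\begin{align*}
\xi'&=\kappa t^2\big(1+s-q(2+4q-2s)-5q(s-q)+O(\kappa)\big)\\
&=\kappa t^2\big(\rho^2+(1-3q)s+O(\kappa)\big).
\end{align*}
So $s'=(1-3q)\rho^{-2}s+O(\kappa)$, where $0<(1-3q)\rho^{-2}<1$. For small $\kappa$ we conclude that
\begin{equation}\label{EqT}
t/2\leq t'\leq(1-q/2)t,\qquad|s'|<\sqrt\kappa .
\end{equation}

{\bf Step 3: the motion of $v$.} From \eqref{EqNu2},
\[
\gamma\,\partial_{\nu_1}h=(4q^2+o(1))t^2,\qquad\gamma\,\partial_{\nu_2}h=(-5q^2+o(1))t^2 .
\]
Hence $B=S_t\widehat BS_t$ and $\gamma\,\partial_{\nu_a}B=S_tG_aS_t$, where $G_1$ and $G_2$ are $O(1)$ and
\[
\widehat B=\begin{pmatrix}4&0\\ 0&-1\end{pmatrix}+o(1),\qquad
G_1+G_2=\begin{pmatrix}16q-4A_1q^2&-A_2q^2\\ -A_2q^2&0\end{pmatrix}+o(1).
\]
Since $c=o(t^2)$, \eqref{EqB} gives $S_tP_+S_t^{-1}=\diag(1,0)+o(1)$, and so $S_t\Theta_aS_t^{-1}=Id+o(1)$. As $\Theta_a$ commutes with $B$, formula \eqref{EqJ} yields
\begin{align*}
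S_tJS_t^{-1}&=\diag(1-5q,\mu)+\widehat B^{-1}(G_1+G_2)+o(1)\\
&=\begin{pmatrix}\rho-A_1q^2&-A_2q^2/4\\ A_2q^2&\mu\end{pmatrix}+o(1).
\end{align*}
Multiply on the left by $S_{t'}S_t^{-1}=\diag(\rho^2,1)+o(1)$ and insert the values of $A_1$ and $A_2$. The result is $S_{t'}JS_t^{-1}=J_0+o(1)$. For small $\kappa$ this gives
\[
\|S_{t'}v'\|_*\leq2^{-21}t^{20}+O(t^{23})<(t/2)^{20}\leq(t')^{20}.
\]
So $x-\gamma w\in\Omega$. By \eqref{EqT}, the iterates converge to $0$.

{\bf Step 4: conclusion.} On $\Omega$ we have
\[
f=(1+o(1))\frac{t^6}{30},\qquad\|w\|=O(t),\qquad\gamma\ip{w}{\nabla f}=(6q+o(1))\frac{t^6}{30}.
\]
Since $\rho\geq4/5$, we have $1-\rho^6=q(1+\rho+\cdots+\rho^5)>3.6\,q$. So \eqref{EqSafe} holds for small $\kappa$. Fixing such a $\kappa$ proves 1). For 2), decrease $t_0$ until $C'\|\nabla f\|^\tau\leq C\|\nabla f\|$ on $\Omega$.

It remains to choose the $\omega_i$ so that the critical set is finite. Let $f_0$ be the first line of \eqref{EqPoly}, and call the coordinates $X_1,\ldots,X_4$. A critical point whose nonzero coordinates are indexed by $I\neq\emptyset$ satisfies
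\[
\omega_i=-\partial_if_0(X)/(8X_i^7)\qquad(i\in I).
\]
The right hand sides define a smooth rational map $(\R\setminus\{0\})^I\to\R^I$. By Sard's theorem, for almost every $(\omega_1,\ldots,\omega_4)$ the point $(\omega_i)_{i\in I}$ is a regular value of this map for every $I$. Each of the corresponding fibres is then discrete and semialgebraic, hence finite.
\end{proof}

\subsection{Guarantees}
We turn to Algorithm \ref{Alg} with $0<\beta\leq1$. Write $g=\nabla f$ and $H=\nabla^2f$. Let $w(x)$ be the direction computed at $x$, and let $G(x)$ be the next iterate. We denote the Frobenius norm by $\|\cdot\|_F$. The first lemma is classical.

\begin{lemma}\label{Lemma2}
If $\psi:\R\to\R$ is $K$-Lipschitz and $A,A'$ are symmetric, then $\|\psi(A)-\psi(A')\|_F\leq K\|A-A'\|_F$.
\end{lemma}

\begin{proof}
In terms of orthonormal eigenbases of $A$ and $A'$, the square of the left side is $\sum_{i,j}(\psi(\lambda_i)-\psi(\lambda_j'))^2\ip{e_i}{e_j'}^2$. Compare this with the same formula for $\psi(\lambda)=\lambda$.
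\end{proof}

The next lemma takes the place of the centre-stable manifold theorem.

\begin{lemma}\label{Lemma3}
Let $x^*$ be a strict saddle point. Let $L>0$ be a Lipschitz constant of $H$, in the norm $\|\cdot\|_F$, on the closed unit ball about $x^*$. Assume that $\beta<1$, or that $\beta=1$ and $\delta\geq10^4L$. Then there is a closed ball $U$ centred at $x^*$ such that the set
\[
W=\{x:\ G^n(x)\in U\text{ for all }n\geq0\}
\]
has measure $0$.
\end{lemma}

\begin{proof}
Choose $a>0$ so that every negative eigenvalue of $H(x^*)$ is at most $-3a$. Put $\omega=10^{-4}$ and $\eta=10^{-8}a$. Near $x^*$ the algorithm uses the exponent $b=\beta$. Put $r(x)=\delta\|w(x)\|^\beta$. By \eqref{EqR}, both $r(x)$ and $w(x)$ tend to $0$ as $x\to x^*$. Using the assumption on $\beta$ and $\delta$, choose $U$ of radius at most $1/2$ so that on $U$
\begin{equation}\label{EqU}
\|H(x)-H(x^*)\|_F\leq\eta,\quad r(x)\leq\eta,\quad\|w(x)\|\leq\tfrac12,\quad L\|w(x)\|\leq\omega r(x).
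\end{equation}

{\bf Step 1: one orbit.} Let $x\in U$, and omit the argument $x$. Since $\ip gw=\ip{|H|w}{w}+r\|w\|^2$, Taylor's formula gives
\[
f(x-w)-f(x)\leq-\ip gw+\tfrac12\ip{Hw}w+\tfrac L6\|w\|^3\leq-\tfrac12\ip gw .
\]
So $G(x)=x-w(x)$ on $U$. We claim that
\begin{equation}\label{EqGrowth}
r(G(x))\leq3r(x)\qquad\text{if }x,G(x)\in U.
\end{equation}
Mark quantities at $G(x)$ by primes. We may assume $r'\geq r>0$. By Taylor's formula and Lemma \ref{Lemma2},
\[
(|H'|+r'Id)w'=g'=(|H'|-H'+r\,Id)w+\mathcal E,\qquad\|\mathcal E\|\leq\tfrac52L\|w\|^2 .
\]
The matrix $(|H'|+r'Id)^{-1}(|H'|-H'+r\,Id)$ has norm at most $2$. Hence $\|w'\|\leq(2+\frac52\omega)\|w\|\leq3\|w\|$, which gives \eqref{EqGrowth}.

{\bf Step 2: two orbits.} For $x,\tilde x\in U$, from now on put
\begin{gather*}
v=x-\tilde x,\qquad p=w(x)-w(\tilde x),\qquad r=\max\{r(x),r(\tilde x)\},\\
A=\int_0^1H(\tilde x+sv)\,ds,\qquad\pi=r(x)w(x)-r(\tilde x)w(\tilde x).
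\end{gather*}
The identity
\[
\ip\pi p=\frac{r(x)+r(\tilde x)}2\|p\|^2+\frac{r(x)-r(\tilde x)}2\big(\|w(x)\|^2-\|w(\tilde x)\|^2\big)
\]
and the mean value inequality for $w\mapsto\|w\|^\beta w$ give
\begin{equation}\label{EqPi}
\ip\pi p\geq\tfrac r2\|p\|^2,\qquad\|\pi\|\leq2r\|p\| .
\end{equation}
We have $g(x)-g(\tilde x)=Av$, and $A$ is within $L\|v\|/2$ of both $H(x)$ and $H(\tilde x)$. Subtract the equations defining $w(x)$ and $w(\tilde x)$, and use Lemma \ref{Lemma2} and \eqref{EqU}. In an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_i$, the result is
\begin{equation}\label{EqDiff}
|\lambda_i|p_i+\pi_i=\lambda_iv_i+e_i,\qquad\text{where }\|e\|\leq\omega r\|v\| .
\end{equation}
Multiply by $p_i-\sgn(\lambda_i)v_i$, sum over $i$, and drop the nonnegative term $\sum|\lambda_i|(p_i-\sgn(\lambda_i)v_i)^2$. By \eqref{EqPi},
\[
\tfrac r2\|p\|^2\leq2r\|p\|\|v\|+\omega r\|v\|(\|p\|+\|v\|).
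\]
Hence
\begin{equation}\label{EqLip}
\|p\|\leq5\|v\| .
\end{equation}
This also holds when $r=0$, since then $p=0$. In particular $G$ is continuous on $U$, so $W$ is closed.

By \eqref{EqU}, no $\lambda_i$ lies in $(-2a,-\eta)$. Let $\psi$ be the continuous function equal to $|\lambda|$ for $\lambda\leq-2a$, equal to $0$ for $\lambda\geq-a$, and affine in between. It is $2$-Lipschitz. Define
\begin{gather*}
V=\ip{\psi(A)v}v=\sum_{\lambda_i\leq-2a}|\lambda_i|v_i^2,\qquad S=\sum_{\lambda_i>0}\lambda_iv_i^2,\\
N=\ip{|A|v}v+\frac r{12}\|v\|^2,\qquad Q=2V-N .
\end{gather*}
Assume now that $G(x),G(\tilde x)\in U$, and mark the quantities belonging to this pair by primes. By Step 1, \eqref{EqU} and \eqref{EqLip},
\begin{equation}\label{EqNext}
v'=v-p,\qquad\|v'\|\leq6\|v\|,\qquad r'\leq3r,\qquad\|A'-A\|_F\leq\omega r .
\end{equation}
We will prove that
\begin{equation}\label{EqCone}
Q>0\quad\Longrightarrow\quad Q'\geq3Q .
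\end{equation}

{\bf Step 3: an upper bound for $N'$.} Multiply \eqref{EqDiff} by $p_i$ and sum. By \eqref{EqPi} and \eqref{EqLip},
\[
0\leq\sum_i(\lambda_iv_ip_i-|\lambda_i|p_i^2)-\tfrac r2\|p\|^2+5\omega r\|v\|^2 .
\]
Add four times the right side to $\ip{|A|v'}{v'}=\sum|\lambda_i|(v_i-p_i)^2$. If $\lambda_i<0$, the coefficient of $|\lambda_i|$ becomes $4v_i^2-3(v_i+p_i)^2\leq4v_i^2$. If $\lambda_i>0$, it becomes $v_i^2+2v_ip_i-3p_i^2\leq2v_i^2$. Thus
\[
\ip{|A|v'}{v'}\leq4\ip{|A|v}v-2S-2r\|p\|^2+20\omega r\|v\|^2 .
\]
By \eqref{EqNext} and Lemma \ref{Lemma2}, replacing $|A|$ by $|A'|$ on the left costs at most $36\omega r\|v\|^2$. Also
\[
\frac{r'}{12}\|v'\|^2\leq\frac r4\Big(\frac76\|v\|^2+7\|p\|^2\Big)\leq\Big(\frac4{12}-\frac1{24}\Big)r\|v\|^2+2r\|p\|^2 .
\]
Altogether,
\begin{equation}\label{EqN}
N'\leq4N-2S-\big(\tfrac1{24}-56\omega\big)r\|v\|^2 .
\end{equation}

{\bf Step 4: a lower bound for $V'$.} If $\lambda_i\leq-2a$, then \eqref{EqDiff} reads $|\lambda_i|(v_i-p_i)=2|\lambda_i|v_i+\pi_i-e_i$. Hence
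\[
|\lambda_i|(v_i-p_i)^2\geq4|\lambda_i|v_i^2+4v_i(\pi_i-e_i).
\]
We have $\|\pi-e\|\leq11r\|v\|$ and $\sum_{\lambda_i\leq-2a}v_i^2\leq V/(2a)$. Replacing $\psi(A)$ by $\psi(A')$ in $\ip{\psi(A)v'}{v'}$ costs at most $72\omega r\|v\|^2$. So
\begin{equation}\label{EqV}
V'\geq4V-44r\|v\|\sqrt{V/(2a)}-72\omega r\|v\|^2 .
\end{equation}

{\bf Step 5: conclusion.} Put $M=10^5/a$, so that $Mr\leq M\eta=10^{-3}$. We have
\[
\tfrac1{24}-200\omega\geq\tfrac1{50},\qquad 88\|v\|\sqrt{V/(2a)}\leq\tfrac1{100}\|v\|^2+MV.
\]
Therefore \eqref{EqN} and \eqref{EqV} give
\[
Q'\geq4Q+2S+\tfrac1{100}r\|v\|^2-MrV .
\]
The negative eigenvalues not counted in $V$ have modulus at most $\eta$. So
\[
V=Q+(N-V)\leq Q+S+2\eta\|v\|^2 .
\]
Substituting this, we find $Q'\geq(4-Mr)Q$, which proves \eqref{EqCone}.

The function $Q$ is bounded on $U\times U$. By \eqref{EqCone}, we must have $Q\leq0$ for every pair of points of $W$. Now let $v_*$ be an eigenvector of $H(x^*)$ with negative eigenvalue, and suppose that $v$ is a nonzero multiple of $v_*$. Lemma \ref{Lemma2}, applied to the $5$-Lipschitz function $2\psi(\lambda)-|\lambda|$, gives
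\[
Q\geq(3a-5\eta-\eta/12)\|v\|^2>0.
\]
So each line parallel to $v_*$ meets the closed set $W$ in at most one point. By Fubini's theorem, $W$ has measure $0$.
\end{proof}

\begin{lemma}\label{Lemma4}
For almost every $\delta>0$, the preimage under $G$ of every set of measure $0$ has measure $0$.
\end{lemma}

\begin{proof}
The map $G$ fixes the critical points. At any other point it agrees with one of the countably many maps $G_{b,j}(x)=x-2^{-j}w_b(x)$. Here $b\in\{\beta,1\}$, $j\geq0$, and $w_b(x)$ solves $(|H(x)|+\delta\|w\|^bId)w=g(x)$. So it suffices to treat one map $G_{b,j}$ on the open set $\{g\neq0\}$.

The derivative in $w$ of the left side of this equation is the positive definite matrix
\[
\Phi=|H|+r\Big(Id+b\frac{ww^T}{\|w\|^2}\Big),\qquad r=\delta\|w\|^b .
\]
So $w_b$ is a smooth function of $(|H|,g,\delta)$. By Lemma \ref{Lemma2}, the maps $|H|$ and $G_{b,j}$ are locally Lipschitz. By Rademacher's theorem, $|H|$ is differentiable at almost every $x$. At such a point, for every $\delta$,
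\[
\partial_\nu w_b=\Phi^{-1}\big(H\nu-(\partial_\nu|H|)w_b\big).
\]
Fix such an $x$ and substitute $w_b=(|H|+r\,Id)^{-1}g$. Then $\det DG_{b,j}(x)$ becomes a rational function of $r>0$ which tends to $1$ as $r\to\infty$. It therefore has finitely many zeros. Since $\delta=r/\|w_b\|^b$ is determined by $r$, the determinant vanishes at $x$ for only finitely many $\delta$.

By Fubini's theorem, for almost every $\delta$ we have $\det DG_{b,j}\neq0$ almost everywhere. If $Z$ is a Borel set of measure $0$, then the area formula \cite[Section 3.3]{evans-gariepy} gives
\[
\int_{G_{b,j}^{-1}(Z)}|\det DG_{b,j}(x)|\,dx=\int_Z\#G_{b,j}^{-1}(y)\,dy=0 .
\]
Hence $G_{b,j}^{-1}(Z)$ has measure $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theorem3}]
0) Monotonicity follows from the line search. Suppose that $\bar x$ is a cluster point with $g(\bar x)\neq0$. The two possible directions $w_b(x)$, $b\in\{\beta,1\}$, are continuous near $\bar x$. So near $\bar x$ the vector $w(x)$ is bounded, and $\ip{w(x)}{g(x)}$ is bounded below by a positive constant. By Taylor's formula the accepted step sizes are bounded below there as well. Then $f$ drops by a fixed amount infinitely often, which contradicts $f(x_n)\geq f(\bar x)$.

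1) Since $\ip{w_n}{g(x_n)}\geq\delta\|w_n\|^{2+b}$ and the step size is at most $1$, we have
\[
f(x_n)-f(x_{n+1})\geq\tfrac\delta3\|x_{n+1}-x_n\|^{2+b},\qquad b\in\{\beta,1\}.
\]
So $\{x_n\}$ is bounded and $x_{n+1}-x_n\to0$. The cluster set of such a sequence is connected. By 0) it is at most countable, so it is a single point.

2) Near a non-degenerate local minimum $x^*$ we have $|H|=H$ and $b=1$. There $\|w\|=O(\|x-x^*\|)$, and so
\[
w=H^{-1}g+O(\|w\|^2)=x-x^*+O(\|x-x^*\|^2).
\]
Moreover $f(x-w)-f(x)\leq-\frac12\ip gw+O(\|w\|^3)$, while $\ip gw$ is at least a positive multiple of $\|w\|^2$. So the unit step is accepted near $x^*$, and the rate is quadratic.

3) and 4) In case 4), put $\delta_*=10^4L$, where $L>0$ is a Lipschitz constant of $H$ on a ball containing all points within distance $1$ of $\mathcal K$. Let $\delta$ be as in Lemma \ref{Lemma4}, with $\delta>\delta_*$ in case 4). Each strict saddle point under consideration has a ball $U$ as in Lemma \ref{Lemma3}. By Lindel\"of's lemma, the interiors of countably many of these balls cover all these saddle points. Let $W_1,W_2,\ldots$ be the corresponding sets of measure $0$. If $\{x_n\}$ converges to one of the saddle points, then $x_0\in\bigcup_{i,n}G^{-n}(W_i)$. This set has measure $0$ by Lemma \ref{Lemma4}.
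\end{proof}

\section{Examples}\label{Section3}

\subsection{New Q-Newton's method and its variants}
Formula \eqref{EqNewQ} satisfies \eqref{EqClass} with $\varphi(\lambda)=|\lambda|$, $\tau=1+\alpha$ and $C=\max_j|\delta_j|$, whichever test is used to select $j$. The first trial step is $\gamma=1$, so $\mu=2$ and $q=1/5$. With $h=\xi/\kappa-t^2$, the polynomial \eqref{EqPoly} becomes
\begin{align*}
f={}&\frac{t^6}{30}+\frac{t^2\xi^2}2-\frac{6\kappa}5t^4\xi+t^2\Big(2t^2+\frac{785}4h\Big)y^2+125\,h\,yz-\frac{z^2}2\\
&+\omega_1t^8+\omega_2\xi^8+\omega_3y^8+\omega_4z^8 .
\end{align*}
Fix a sufficiently small $\kappa>0$ and any $\omega_i\in[1,2]$. By the proof of Theorem \ref{Theorem2}, each of the following methods converges to the strict saddle point $0$ from a nonempty open set:

i) the saddle-free Newton method $x_{n+1}=x_n-|\nabla^2f(x_n)|^{-1}\nabla f(x_n)$;

ii) New Q-Newton's method;

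iii) New Q-Newton's method Backtracking, and its variants S, V1, V2, V3 and V4 from \cite{truong}.

In ii) and iii) this holds for all $\alpha>0$ and all $\delta_0,\ldots,\delta_m$, even if the $\delta_j$ are redrawn at each step from a bounded set. Only the open set depends on $\alpha$ and on the bound for the $\delta_j$.

The later version in \cite{truong2} allows any exponent $\tau>0$ and a first trial step $\gamma_0<1$. Theorem \ref{Theorem1} applies to it when $\tau>1/2$, and Theorem \ref{Theorem2} when $\tau\geq1$. The function then depends on $\gamma_0$.

\subsection{Other modifications}
The same ranges of $\tau$ apply to the choices
\[
d_i=|\lambda_i|+\delta\|\nabla f\|^\tau,\qquad d_i=\max\{|\lambda_i|,\delta\|\nabla f\|^\tau\},\qquad d_i=(\lambda_i^2+\delta\|\nabla f\|^{2\tau})^{1/2}.
\]
They also apply if every negative eigenvalue is replaced by a fixed positive number, however small. In that case the expansion factor $\mu$ can be arbitrarily large.

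The obstructions do not apply to a fixed positive lower bound on all $d_i$, as in \cite{paternain-etal}, or to a shift of all eigenvalues by a multiple of the most negative one. Nor do they apply to methods that add noise or negative curvature steps. Each of these leaves the class defined by \eqref{EqDirection} and \eqref{EqClass}. So does the choice $d_i=\max\{\lambda_i,\delta\|\nabla f\|^\tau\}$, in which the replacement of a negative eigenvalue tends to $0$ with the gradient.

\section{Conclusions and Future outlook}

Replacing the negative eigenvalues of the Hessian by a continuous positive function of them does not by itself make Newton's method avoid strict saddle points. In the class \eqref{EqClass} and for $C^3$ cost functions, avoidance is impossible for $\tau>1/2$ and achievable for $\tau<1/2$. At $\tau=1/2$ it is achievable on compact sets, with a constant depending on the function. Algorithm \ref{Alg} achieves it with one eigendecomposition per step, and keeps the quadratic rate. In particular, suppose that $f$ is $C^3$, with compact sublevels and at most countably many critical points, each a local minimum or a strict saddle point. Then for $\beta<1$, almost every $\delta$ and almost every $x_0$, Algorithm \ref{Alg} converges to a local minimum.

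Several questions remain. Theorem \ref{Theorem3} concerns one family of methods, and we prove nothing about the method of \cite{truong2} when $\tau\leq1/2$. For $C^\infty$ or polynomial cost functions, our results place the critical exponent in $[1/2,1]$ but do not determine it. The open sets in our traps are very thin, and we have run no experiments, so we make no claim about how often traps occur in applications. Finally, saddle points with positive semidefinite Hessian are not addressed here.

\end{document}
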